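# A Short Proof of Containment for Adaptive Metropolis Algorithms with Exponentially Tailed Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, Roberts and Rosenthal gave a moment condition on the proposals under which an adaptive Metropolis algorithm with an exponentially tailed target satisfies Containment, and so is ergodic under Diminishing Adaptation. We give a short, self-contained proof under a weaker moment condition. It rests on one scalar inequality and uses no ergodic theorem for Markov chains. The original proof needs two hypotheses that its statement leaves out: local positivity must be uniform over the proposals, and the moment must be taken over a bounded cone. We state both, and show by examples that the theorem is false without either one.

## 1 Introduction

The efficiency of a Metropolis algorithm depends heavily on its proposal distribution. Adaptive algorithms, such as that of Haario *et al.* [7], learn the proposal during the run. The output is then no longer a Markov chain, and it may fail to converge to the target. Roberts and Rosenthal [11] showed that convergence follows from two conditions, Diminishing Adaptation and Containment. The first can be built into the algorithm, while the second has to be proved.

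Several results address this stability problem. Andrieu and Moulines [1] and Saksman and Vihola [13] treat targets whose tails are lighter than exponential. Craiu *et al.* [5] assume bounded jumps and no adaptation outside a compact set. Chotard [4] assumes that the states and the parameters are bounded in probability.

The main theorem of Bai, Roberts and Rosenthal (BRR) [2, Proposition 5.4 and Theorem 5.5] allows exponential tails, unbounded jumps and an arbitrary adaptive strategy. We know of no proof of it other than theirs. They argue by contradiction along subsequences, locate two opposite cones relative to the contours of the target, and differentiate a combination of Laplace transforms of the proposal. This gives a drift condition, from which Containment is deduced through the theory of simultaneous geometric ergodicity.

Our proof starts from the potential $U=-\log\pi$. A proposal that raises $U$ by $h$ is accepted with probability $e^{-h}$, and $he^{-h}\le 1/e$. So uphill moves contribute at most $1/e$ to the mean increment of $U$, whatever the proposal. The moment condition says that downhill moves into a single cone contribute more than this. That comparison gives tightness, and tightness gives Containment by cancelling common mass.

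Section 2 fixes the notation and the assumptions. Section 3 shows that the two implicit hypotheses cannot be dropped; it is not used later. The proof is in Sections 4 and 5, and Section 6 compares it with earlier arguments. Numbered references to [2] are to its January 2009 version.

## 2 Preliminaries

Let $\pi=e^{-U}$ be a positive, continuously differentiable probability density on $\mathbb R^d$. Let $\{q_\gamma\}_{\gamma\in\mathcal Y}$ be a measurable family of probability densities with $q_\gamma(z)=q_\gamma(-z)$. The Metropolis kernels are given by

$$P_\gamma f(x)=f(x)+\int\big(f(x+z)-f(x)\big)\Big(1\wedge\frac{\pi(x+z)}{\pi(x)}\Big)q_\gamma(z)\,dz. \tag{1}$$

Each leaves $\pi$ invariant, by detailed balance.

An *adaptive Metropolis algorithm* is a process $(X_n,\Gamma_n)$ with a fixed initial value such that, given its history up to time $n$, the law of $X_{n+1}$ is $P_{\Gamma_n}(X_n,\cdot)$. It is *ergodic* if $\|\mathcal L(X_n)-\pi\|\to0$ for every initial value, where $\|\mu\|=\sup_A|\mu(A)|$. For fixed $x$ and $\gamma$, invariance makes $\|P_\gamma^n(x,\cdot)-\pi\|$ nonincreasing in $n$.

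**Definition 2.1** (Containment). For every $\zeta>0$, the sequence $M_\zeta(X_n,\Gamma_n)$ is bounded in probability, where
$$M_\zeta(x,\gamma)=\inf\{n\ge1:\|P_\gamma^n(x,\cdot)-\pi\|\le\zeta\}.$$

**Definition 2.2** (Diminishing Adaptation). The variables $D_n=\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|$ tend to zero in probability.

BRR quote the next result. We include a proof for completeness.

**Theorem 2.1** (Roberts and Rosenthal [11]). *An algorithm satisfying Containment and Diminishing Adaptation is ergodic.*

*Proof:* Fix $n$, $N$ and a measurable $f$ with $0\le f\le1$, and put $P=P_{\Gamma_n}$. Telescoping, and conditioning on the history up to time $n+k$, gives
$$Ef(X_{n+N})-EP^Nf(X_n)=\sum_{k=0}^{N-1}E\big[(P_{\Gamma_{n+k}}-P)P^{N-k-1}f(X_{n+k})\big].$$
The $k$th term is at most $E(D_n+\dots+D_{n+k-1})$ in absolute value. Hence
$$\|\mathcal L(X_{n+N})-\pi\|\le\zeta+\mathbf P\big(M_\zeta(X_n,\Gamma_n)>N\big)+N\sum_{j=n}^{n+N-1}ED_j.$$
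Choose $N$ so that the middle term is at most $\zeta$ for all $n$. Since $D_j\le1$, the last term tends to zero as $n\to\infty$. □

For $x\ne0$ write $\hat x=x/|x|$. We make three assumptions.

**Assumption 2.1** (Strong Decrease and Exponential Tails).
$$\eta_1:=\liminf_{|x|\to\infty}\frac{\langle\hat x,\nabla U(x)\rangle}{|\nabla U(x)|}>0,\qquad \eta_2:=\liminf_{|x|\to\infty}\langle\hat x,\nabla U(x)\rangle\in(0,\infty].$$

Integrating along rays shows that $U(x)\to\infty$ as $|x|\to\infty$.

**Assumption 2.2** (Uniform Local Positivity). *There is $\rho>0$ such that $q_\gamma(z)\ge\rho$ whenever $|z|\le\rho$ and $\gamma\in\mathcal Y$.*

**Assumption 2.3** (Cone Moment). *There are $\epsilon\in(0,\eta_1)$, $\beta\in(0,\eta_2)$ and $0\le\delta<\Delta<\infty$ such that*
$$I:=\inf_{|u|=1,\ \gamma\in\mathcal Y}\int_{C(u)}|z|\,q_\gamma(z)\,dz>\frac{3}{\beta\epsilon e}, \tag{2}$$
*where $C(u)=\{z:\delta<|z|\le\Delta,\ |\hat z-u|<\epsilon/3\}$.*

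*Remark 2.1.* Assumption 2.1 is BRR's hypothesis on the target. Their moment condition [2, Assumption 5.5] has the larger threshold $3/(\beta\epsilon(e-1))$ and also requires $\delta\ge3/(\beta\epsilon)$. It is phrased along subsequences of arbitrary sequences $(x_n,\gamma_n)$ with $|x_n|\to\infty$. Applying it to $x_n=nu_n$, where $(u_n,\gamma_n)$ approaches the infimum, gives (2).

*Remark 2.2.* As printed, [2] lets the positivity constants depend on $\gamma$ and permits $\Delta=\infty$. Its proof covers neither case: the passage from drift to Containment needs minorization constants common to all $\gamma$, and the cone argument takes $|x|>2\Delta$. The next section shows that the statement is false in both cases.

## 3 Counter Examples

Both algorithms below satisfy Diminishing Adaptation and are not ergodic. By Theorem 2.1, they also violate Containment. We use the fact that $D_n$ is at most the total variation distance between the two proposal laws.

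**Example 3.1.** Let $d=1$, $\pi(x)\propto\exp(-\sqrt{1+x^2})$ and $\mathcal Y=\{2,3,\dots\}$. Let $q_\gamma$ be the density of $30\,\theta+\gamma^{-2}W$, where $\theta$ is uniform on $\{-1,0,1\}$ and $W$ is independent and uniform on $[-1,1]$. Set $\Gamma_{n+1}=\Gamma_n+1$.

**Proposition 3.2.** *Example 3.1 satisfies Diminishing Adaptation and Assumptions 2.1–2.3, even with BRR's constants, except that $\rho$ depends on $\gamma$. It is not ergodic.*

*Proof:* Here $\eta_1=\eta_2=1$. With $\epsilon=\beta=1/2$, $\delta=12$ and $\Delta=31$, we have $I=10>12/(e-1)$. Also $D_n\le1-\Gamma_n^2/(\Gamma_n+1)^2\to0$. If $X_0=0$, then every $X_n$ lies within $\sum_{\gamma\ge2}\gamma^{-2}<1$ of $30\mathbb Z$. That neighbourhood of $30\mathbb Z$ has $\pi$-measure less than one. □

When $\Delta=\infty$, an arbitrarily small heavy-tailed component satisfies (2). The remaining part of the proposal can then be adapted so as to push the process outwards.

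**Example 3.3.** Let $S$ be the set of nonnegative integers whose base-4 digits are all $0$ or $1$. For $\sigma\in S$, let $\sigma^{(j)}\in S$ be obtained by switching the digit of $4^j$. On $\mathbb R^2$ put
$$U_0(x)=\max(|x_1|,|x_2|)+\tfrac1{10}\big(\operatorname{dist}(x_2,S)-(1+|x_1|)^{2/3}\big)^+.$$
Let $U$ be, up to normalization, the convolution of $U_0$ with a smooth symmetric probability density supported in the unit disc.

The parameter is $\gamma=(k,\sigma)$, where $\sigma\in S$, $k\ge k_0$ is an integer, and $k_0$ is a large constant. With probability $k^{-2}$, the proposed increment $Z$ has the Cauchy density proportional to $(1+|z|^2)^{-3/2}$. Otherwise
$$Z=\theta\,(1,\sigma^{(j)}-\sigma)+W,$$
where $\theta$, $j$ and $W$ are independent and uniform on $\{-1,0,1\}$, on $J_k=\{j:k^{0.7}\le4^j\le k^{0.9}\}$ and on $[-\frac1{10},\frac1{10}]^2$ respectively. After each step, $k$ increases by one. If a proposal with $\theta=1$ was accepted, $\sigma$ is replaced by $\sigma^{(j)}$.

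**Proposition 3.4.** *For large $k_0$, Example 3.3 satisfies Diminishing Adaptation and Assumptions 2.1–2.3, even with BRR's constants, except that $\Delta=\infty$. It is not ergodic.*

*Proof:* Almost everywhere, the first term of $U_0$ has a unit gradient with radial component at least $1/\sqrt2$. The second term is $\frac18$-Lipschitz. So Assumption 2.1 holds. The case $\theta=0$ gives Assumption 2.2, and the Cauchy component makes every integral in (2) infinite. In one step, $J_k$ changes by at most two elements and at most one of the numbers $\sigma^{(j)}-\sigma$ changes. Hence $D_n=O(1/\log k)\to0$.

Start from $X_0=(k_0,0)$ and $\Gamma_0=(k_0,0)$. Using the same random variables, run a comparison process with these rules: it never uses the Cauchy component, it rejects when $\theta=-1$, and otherwise it accepts with probability $1\wedge e^{-Z_1}$.

For the comparison process, $x_1$ and $x_2-\sigma$ are random walks with bounded i.i.d. increments. The first has mean increment between $(0.36-0.1)/3$ and $1$, because $te^{-t}>0.36$ on $[0.9,1.1]$. The second has mean increment zero. By Hoeffding's inequality and a union bound, with probability tending to one as $k_0\to\infty$,
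$$k/20\le x_1\le2k\quad\text{and}\quad|x_2-\sigma|\le k^{0.6} \tag{3}$$
for all $k\ge k_0$. Moreover $0\le\sigma\le2k^{0.9}$ always.

Consider a state satisfying (3). Within distance one of this state, or of any non-Cauchy proposal from it, we have $y_1>|y_2|$, and $(1+|y_1|)^{2/3}$ is of order $k^{2/3}$. There are two cases.

* If $\theta\in\{0,1\}$, the second term of $U_0$ vanishes within distance one of both points. So the true acceptance probability is $1\wedge e^{-Z_1}$.
* If $\theta=-1$, the proposed second coordinate is within $k^{0.6}+1$ of $2\sigma-\sigma^{(j)}$. The latter differs from any point of $S$ by a finite sum $\sum_i a_i4^i$ with integers $|a_i|\le2$ and $a_j\ne0$. Considering the leading term, this sum is at least $4^j/3\ge k^{0.7}/3$ in absolute value. So the true acceptance probability is at most $\exp(-k^{0.7}/40)$.

The probability that the two processes separate before (3) fails is therefore at most $\sum_{k\ge k_0}\big(k^{-2}+\exp(-k^{0.7}/40)\big)$. For large $k_0$ it follows that $|X_n|\to\infty$ with probability at least $1/2$. □

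## 4 Downhill Condition

Write $h^-=\max(-h,0)$.

**Definition 4.1** (Downhill Condition). There are $L,R<\infty$ and $c>1/e$ such that
$$\int\Big[\big(U(x+z)-U(x)\big)^-\wedge L\Big]q_\gamma(z)\,dz\ge c\qquad\text{for all }|x|\ge R,\ \gamma\in\mathcal Y. \tag{4}$$

**Lemma 4.1.** *Under the Downhill Condition there are $s,\lambda\in(0,1)$ and $b<\infty$ such that $V=e^{sU}$ satisfies $P_\gamma V\le\lambda V+b$ for every $\gamma$.*

*Proof:* For $s\in(0,1)$ and all real $h$,
$$(1\wedge e^{-h})(e^{sh}-1)\le\frac{s}{e(1-s)}-se^{-sL}(h^-\wedge L). \tag{5}$$
This follows from $e^t-1\le te^t$. If $h\ge0$, the left side is at most $she^{-(1-s)h}\le s/(e(1-s))$. If $h<0$ and $\ell=h^-\wedge L$, it is at most $e^{-s\ell}-1\le-s\ell e^{-sL}$.

Put $h=U(x+z)-U(x)$ and integrate (5) against $q_\gamma$. By (1), the left side becomes $P_\gamma V(x)/V(x)-1$. So for $|x|\ge R$,
$$\frac{P_\gamma V(x)}{V(x)}\le\lambda:=1+s\Big(\frac1{e(1-s)}-ce^{-sL}\Big).$$
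Since $c>1/e$, we can fix $s$ so small that $\lambda\in(0,1)$. For $|x|<R$, the same integration gives $P_\gamma V(x)\le b:=\big(1+\frac{s}{e(1-s)}\big)\max_{|y|\le R}V(y)$. □

**Lemma 4.2.** *Suppose that $U(x)\to\infty$ as $|x|\to\infty$, and that Assumption 2.2 and the Downhill Condition hold. Then every adaptive strategy satisfies Containment.*

*Proof:* Iterating Lemma 4.1 gives, for every strategy,
$$EV(X_n)\le V(X_0)+b/(1-\lambda). \tag{6}$$
So $V(X_n)$ is bounded in probability. It therefore suffices to fix $v,\zeta>0$ and bound $M_\zeta$ on $\{V\le v\}\times\mathcal Y$.

Apply (6) to the constant strategies. Since $V\to\infty$, Markov's inequality gives a ball $B=\{|y|\le r\}$ such that
$$\pi(B^c)\le\zeta/2\quad\text{and}\quad P_\gamma^n(x,B^c)\le\zeta/2\qquad\text{for all }n,\ \gamma\text{ and }x\in\{V\le v\}. \tag{7}$$

Fix an integer $m\ge2r/\rho$. For $y\in B$ and $0\le i\le m$, let $B_i$ be the ball of radius $\rho/4$ about $(1-i/m)y$, and let $w$ be the common volume of these balls. A move from $B_i$ to $B_{i+1}$ has length at most $\rho$. It is thus proposed with density at least $\rho$, and accepted with probability at least $\kappa=\min\pi/\max\pi$, where the extrema are over the ball of radius $r+\rho$ about the origin. Hence
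$$P_\gamma^m(y,\cdot)\ge a\nu\qquad\text{for all }y\in B,\ \gamma\in\mathcal Y, \tag{8}$$
where $a=(\rho\kappa w)^m$ and $\nu$ is the uniform law on $B_m=\{|z|\le\rho/4\}$.

Now let $V(x)\le v$, and take the Jordan decomposition $P_\gamma^n(x,\cdot)-\pi=\mu^+-\mu^-$. Both parts have mass $t_n=\|P_\gamma^n(x,\cdot)-\pi\|$, and they satisfy $\mu^+\le P_\gamma^n(x,\cdot)$ and $\mu^-\le\pi$. If $t_n>\zeta$, then (7) gives $\mu^\pm(B)\ge\zeta/2$, and so (8) gives $\mu^\pm P_\gamma^m\ge(a\zeta/2)\nu$. This common part cancels in the difference, leaving
$$t_{n+m}\le t_n-a\zeta/2.$$
Since $0\le t_n\le1$, we conclude that $M_\zeta(x,\gamma)\le m\lceil2/(a\zeta)\rceil$. □

## 5 Adaptive Metropolis Algorithms

It remains to check the Downhill Condition.

**Proposition 5.1** (Exponential tail). *Under Assumptions 2.1–2.3, every adaptive strategy satisfies Containment.*

*Proof:* Choose $R$ so large that, whenever $|x|\ge R$ and $|y-x|\le\Delta$,
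$$\langle\hat y,\nabla U(y)\rangle\ge\epsilon|\nabla U(y)|,\qquad|\nabla U(y)|\ge\beta,\qquad|\hat y-\hat x|\le\epsilon/3.$$
Let $|x|\ge R$ and $z\in C(-\hat x)$. For $y$ on the segment from $x$ to $x+z$ we have $|\hat z+\hat y|\le2\epsilon/3$, and so
$$\langle\hat z,\nabla U(y)\rangle=\langle\hat z+\hat y,\nabla U(y)\rangle-\langle\hat y,\nabla U(y)\rangle\le-\frac\epsilon3|\nabla U(y)|\le-\frac{\beta\epsilon}3.$$
Integrating along the segment gives $U(x+z)-U(x)\le-\beta\epsilon|z|/3$. Thus (4) holds with $L=\beta\epsilon\Delta/3$ and $c=\beta\epsilon I/3>1/e$. Lemma 4.2 now applies. □

**Theorem 5.2.** *Under Assumptions 2.1–2.3, every adaptive Metropolis algorithm with Diminishing Adaptation is ergodic.*

*Proof:* Combine Proposition 5.1 with Theorem 2.1. □

BRR treat lighter tails by a further limiting argument [2, Theorem 5.7]. Here that result is a special case. A uniform drift condition for this case is also given in [1, Proposition 12].

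**Corollary 5.3** (Lighter-than-exponential tail). *If Assumptions 2.1 and 2.2 hold with $\eta_2=\infty$, then every adaptive strategy satisfies Containment, and Diminishing Adaptation implies ergodicity.*

*Proof:* Take $\epsilon=\eta_1/2$, $\delta=0$ and $\Delta=\rho$. Then $I\ge\rho\int_{C(u)}|z|\,dz$, which is positive and independent of $u$. So (2) holds for large $\beta$. □

*Remark 5.1.* The proof also gives something in the two cases of Remark 2.2.

* Suppose $\rho=\rho_\gamma$ depends on $\gamma$. Lemma 4.1 is unaffected, and the proof of Lemma 4.2 bounds $M_\zeta$ on $\{V\le v\}\times\{\gamma:\rho_\gamma\ge1/v\}$. So Containment holds whenever $1/\rho_{\Gamma_n}$ is bounded in probability.
* Suppose (2) holds with $\Delta=\infty$. It then holds for some finite $\Delta$ if $\sup_\gamma\int_{|z|>t}|z|q_\gamma(z)\,dz\to0$ as $t\to\infty$. By monotone convergence, the same is true if (2) is already satisfied by a common radial lower bound for the $q_\gamma$.

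## 6 Conclusions and Discussions

The proof of Containment consists of Lemma 4.1, Lemma 4.2 and Proposition 5.1. It removes three parts of the argument in [2].

1. **The outward cone.** Every uphill move is bounded by the same constant, so the rejection region never has to be located. This removes the second cone, the contour lemma taken from [9], and the restriction $\delta\ge3/(\beta\epsilon)$. It also lowers the threshold from $3/(\beta\epsilon(e-1))$ to $3/(\beta\epsilon e)$.
2. **The subsequences and Laplace transforms.** Inequality (5) is linear in the truncated decrease of $U$. One integration gives an explicit $\lambda$, valid for all $\gamma$ at once.
3. **The geometric ergodicity theorem.** Containment asks for no rate of convergence. The single bound (6) controls both the adaptive process and the chains with fixed $\gamma$, and a cancellation finishes the proof.

The individual tools have earlier sources. The inward cone estimate follows Jarner and Hansen [9] and [2]. The test function $\pi^{-s}$, and a proposal-free bound on its increase, appear in Roberts and Rosenthal [10] and Fort *et al.* [6], and are used in [2]. Passing from a negative mean increment to an exponential moment is the method of Hajek [8]. The chain of balls behind (8) is standard; see Roberts and Tweedie [12]. The cancellation is Doeblin's argument, in a local form close to that of Cañizo and Mischler [3, Lemma 3.1]. Containment is deduced from tightness and locally uniform convergence in [5] and [4], where the uniformity comes from continuity and compactness in $\gamma$.

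Uniform local positivity is assumed in [1] and, as we recall, in the later published version of [2], whose proofs we have not compared in detail with those of the January 2009 version. We claim no novelty for that hypothesis. The contributions here are the shorter argument, the weaker moment condition, and the two examples of Section 3.
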